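\documentclass[a4paper,fleqn,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[2][]{\left\|#2\right\|_{#1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\pge}{\succcurlyeq}
\newcommand{\cB}{\mathcal{B}}
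\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Q}{\widetilde{Q}}
\newcommand{\Ds}{\widetilde{D}}
\newcommand{\cq}{c_{\mathrm{q}}}
\newcommand{\ccl}{c_{\mathrm{cl}}}

\title{Universal catalysts in the semiring of dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One quantum dichotomy relatively submajorizes another with the help of a catalyst whenever their sandwiched R\'enyi quasi-entropies of orders $\alpha\ge1$ and their max-divergences are strictly ordered. We ask which fixed dichotomies $(\omega,\gamma)$ are universal, in the sense that their tensor powers catalyse every such comparison. For positive definite $\omega$ and $\gamma$ in finite dimension, we show that this is the case if and only if no $\gamma^{it}$ with $t\neq0$ commutes with $\omega$, and the top eigenspace of $\gamma^{-1/2}\omega\gamma^{-1/2}$ is not invariant under $\gamma$. Almost every qutrit pair is therefore universal, while no qubit pair and no commuting pair is. If the eigenspace condition holds and $t\mapsto\gamma^{it}\omega\gamma^{-it}$ has a large least period $p$, the worst-case loss is of exact order $e^{-\pi p}$. As an application, in the axiomatic characterization of the sandwiched quasi-entropies it is enough to assume multiplicativity for products with one suitable pair of qutrit states.
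\end{abstract}

\section{Introduction}

A quantum dichotomy is a pair of positive operators $x=(\rho,\sigma)$, describing two hypotheses about a system. It relatively submajorizes $y=(\rho',\sigma')$, written $x\pge y$, if some completely positive trace-nonincreasing map $T$ satisfies $T(\rho)\ge\rho'$ and $T(\sigma)\le\sigma'$ \cite{renes}. Perry, Vrana and Werner \cite{pvw} organized dichotomies into a preordered semiring, with the direct sum and the tensor product as operations. They proved that its monotone homomorphisms to the nonnegative reals are the sandwiched R\'enyi quasi-entropies $\Q_\alpha$ \cite{mdsft,wwy} with $\alpha\ge1$, and that these decide how large powers $x^n$ and $y^n$ compare, up to subexponential factors.

The same quantities govern single copies in the presence of a catalyst. Suppose that $\Q_\alpha(x)>\Q_\alpha(y)$ for all $\alpha\ge1$, and that the max-divergences are strictly ordered in the same way. Then Fritz's Vergleichsstellensatz \cite{fritz} provides a nonzero dichotomy $c$ with $xc\pge yc$ (see \cite{bv}). Like the earlier catalysts of Duan, Feng, Li and Ying \cite{duan}, it is assembled from powers of $x$ and $y$, so every transformation comes with a catalyst of its own. In this paper we ask whether a single kind of catalyst can serve all of them. We call $c$ \emph{universal} if every strictly ordered pair $x,y$ satisfies $xc^n\pge yc^n$ for large $n$. Do universal dichotomies exist, and if so, which are they?

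We answer this question for all positive definite $c=(\omega,\gamma)$ (Theorem~\ref{thm:main}). Let $p$ be the least period of the orbit $t\mapsto\gamma^{it}\omega\gamma^{-it}$, with $p=\infty$ if the orbit does not close. Let $\Pi$ project onto the top eigenspace of $\gamma^{-1/2}\omega\gamma^{-1/2}$. We measure the quality of $c$ by an efficiency $\eta(c)\in[0,1]$: the weight of $\rho'$ that powers of $c$ allow one to produce, as a fraction of the weight allowed by the R\'enyi inequalities, in the worst case over $x$ and $y$ of all finite dimensions. Then the following hold.
\begin{enumerate}[(i)]
\item $c$ is universal, i.e.\ $\eta(c)=1$, if and only if $p=\infty$ and $\Pi$ does not commute with $\gamma$.
\item $\eta(c)>0$ if and only if $\omega$ and $\gamma$ do not commute.
\item If $\Pi$ does not commute with $\gamma$, then $(2-o(1))e^{-\pi p}\le1-\eta(c)\le8e^{-\pi p}$, where $o(1)$ refers to $p\to\infty$.
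\end{enumerate}
Universality is thus an arithmetic property of the spectrum of $\log\gamma$. It holds for almost every qutrit pair, including pairs with $\omega$ arbitrarily close to $\gamma$. It fails for every qubit pair, but holds for the product of two noncommuting positive definite qubit pairs with incommensurate periods.

The result also sharpens the axiomatic characterization in \cite{pvw}. Fix one pair $c$ of positive definite states with $p=\infty$, and let $f$ be a nonnegative function on dichotomies that is additive, normalized and monotone under $\pge$. We show that the single family of identities
\begin{equation}
f(xc)=f(x)f(c)\qquad\text{for all }x
\end{equation}
forces $f=\Q_\alpha$ for some $\alpha\ge1$, so that full multiplicativity follows. For every $c$ with $p<\infty$ there are other solutions (Theorem~\ref{thm:axioms}). Roy's recent classification of quantum R\'enyi divergences \cite{roy} weakens the axioms in a different direction: it does not require operator monotonicity or the direct sum rule, but keeps additivity for all tensor products. Noncommuting catalysts also enter Gour's characterization of the relative entropy \cite{gour}.

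The closest earlier work on universality is that of Lipka-Bartosik and Skrzypczyk \cite{ls} (see also \cite[Section VI]{dkms}). They showed that, for commuting pairs, many copies of any nontrivial catalyst enable all strictly allowed transitions, provided that the catalyst may be returned with a small error in trace norm. An operator inequality also constrains exponentially small components, and this changes the answer: in our setting commuting catalysts have efficiency zero. Groups generated by Bohr frequencies are known to control catalysis under time-covariant operations \cite{st,kgs}. Here they appear although no covariance is imposed. In algebraic terms we are asking for uniform denominators, in the spirit of P\'olya's theorem and of the work of Handelman \cite{handelman} and Reznick \cite{reznick} on positive polynomials.

The construction behind the positive results can be summarized as follows. We let the system interact with a fixed number of copies of $c$, and then shuffle these into a much larger supply. By the quantum de Finetti theorem, this succeeds if a certain matrix polynomial on the state space of one copy is strictly positive (Proposition~\ref{prop:shuffle}). This way of certifying positivity is familiar from the symmetric extension hierarchy \cite{dps}. The strong converse exponent of hypothesis testing shows that positivity needs to be checked only on a small critical set, whose points are labelled by the R\'enyi orders (Proposition~\ref{prop:reduction}). At a critical point, collective operators on the catalyst behave like the shifts of an energy ladder, as in \AA berg's catalytic coherence \cite{aberg}. They allow us to implement the analytic families that describe $\Q_\alpha$ as an interpolation norm \cite{beigi}, once these have been made periodic as in the periodic complex method \cite{cwikel} (Proposition~\ref{prop:local}). Finally, a measurement on the catalyst selects the appropriate order (Proposition~\ref{prop:gluing}).

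Two limitations should be stated. Our arguments use compactness and give no bound on the number of copies. They also leave open the classification for singular $\omega$. The two conditions in (i) remain necessary in that case, but they are no longer sufficient, since $\omega$ of rank one is never universal (Proposition~\ref{prop:pure}).

Section~\ref{sec:preliminaries} contains the definitions and the results that we quote. Section~\ref{sec:interactions} reduces catalysis to a problem on the critical set, and Section~\ref{sec:construction} solves that problem. Section~\ref{sec:obstructions} gives the obstructions and completes the classification. Section~\ref{sec:applications} treats examples, the axiomatic characterization and thermodynamic transformations.

\section{Preliminaries}\label{sec:preliminaries}

All systems are finite dimensional and logarithms are natural. We write $X>X'$ if $X-X'$ is positive definite, and $\norm[q]{\cdot}$ for the Schatten norms. Powers of a positive semidefinite operator are taken on its support.

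\subsection{Dichotomies and their spectrum}

Following \cite{pvw}, a dichotomy is a pair $(\rho,\sigma)$ of nonzero positive semidefinite operators with $\supp\rho\subseteq\supp\sigma$. We restrict the Hilbert space to $\supp\sigma$, so $\sigma>0$ throughout. The dichotomy is \emph{faithful} if also $\rho>0$, and \emph{normalized} if $\Tr\rho=\Tr\sigma=1$. Unitary equivalence classes of dichotomies, together with a zero element, form a semiring $\cD$ under $\oplus$ and $\otimes$, with unit $1=(1,1)$. The preorder $\pge$ is compatible with both operations, and $x\pge0$ for all $x$. Unless stated otherwise, $x=(\rho,\sigma)$ and $y=(\rho',\sigma')$ are dichotomies on $\cH$ and $\cH'$.

For $t>0$ we put $tx=(t\rho,t\sigma)$. The elements $tx+t'x$ and $(t+t')x$ dominate each other, since one can discard or generate a classical flag. In particular the two meanings of $mx$ for an integer $m$ need not be distinguished.

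\begin{remark}\label{rem:equality}
The main preorder in \cite{pvw} requires $T(\sigma)=\sigma'$. It is equivalent to $x\pge y$ together with $\Tr\sigma\ge\Tr\sigma'$. Indeed, under the trace condition, if $\Delta=\sigma'-T(\sigma)\ge0$ is nonzero we may add to $T$ the map
\begin{equation}
X\mapsto\frac{\Tr X-\Tr T(X)}{\Tr\sigma-\Tr T(\sigma)}\,\Delta.
\end{equation}
When $\Tr\sigma=\Tr\sigma'$, a trace-nonincreasing map that sends $\sigma>0$ to $\sigma'$ is trace preserving.
\end{remark}

It is convenient to parametrize the spectral points by $\theta=1-1/\alpha\in[0,1]$ and to set
\begin{equation}
F_\theta(x)=\norm[1/(1-\theta)]{\sigma^{-\theta/2}\rho\sigma^{-\theta/2}}.
\end{equation}
Thus $\Q_\alpha(x)=F_\theta(x)^\alpha$ for $\theta<1$, and $F_1(x)$ is the least $\lambda$ with $\rho\le\lambda\sigma$. For normalized $x$ we have $\log F_\theta(x)=\theta\Ds_\alpha(\rho\|\sigma)$, where $\Ds_\alpha$ is the sandwiched R\'enyi divergence.

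\begin{lemma}\label{lem:F}
\begin{enumerate}[(i)]
\item Each $F_\theta$ is multiplicative and monotone under $\pge$. For $u,v>0$ we have $F_\theta(u\rho,v\sigma)=uv^{-\theta}F_\theta(\rho,\sigma)$.
\item $F_\theta(\rho,\sigma)$ is continuous in $(\theta,\rho)$, and $\theta\mapsto\log F_\theta(x)$ is convex.
\item\label{it:top} There is a completely positive map $T_0$ with $T_0(\sigma)=\sigma'$ and $T_0(\rho)=F_1(x)\sigma'$. If $F_1(x)\ge F_1(y)$, then $mx\pge y$ for large $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity, scaling and multiplicativity are immediate. Monotonicity is proved in \cite[Section 4]{pvw}, and extends to $\theta=1$ by continuity. The pinching formula in the same section writes $\alpha\mapsto\log\Q_\alpha(x)$ as a pointwise limit of functions of the form $\frac1n\log\sum_ju_j^\alpha v_j^{1-\alpha}$. It is therefore convex, and so is its perspective $(1-\theta)\log\Q_{1/(1-\theta)}(x)$.

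For \ref{it:top} choose a vector $v$ with $\bra{v}\sigma\ket{v}=1$ and $\bra{v}\rho\ket{v}=F_1(x)$, and let $T_0(X)=\bra{v}X\ket{v}\sigma'$. For large $m$ the map $T_0/m$ is trace nonincreasing.
\end{proof}

We will need the achievability of the strong converse exponent in hypothesis testing.

\begin{theorem}[{\cite{mo}, see also \cite[Section 5.2]{pvw}}]\label{thm:testing}
For every dichotomy $x$ and $r\in\mathbb{R}$ there are operators $0\le E_k\le I$ on $\cH^{\otimes k}$ such that $\Tr E_k\sigma^{\otimes k}\le e^{-kr}$ and
\begin{equation}
\liminf_{k\to\infty}\frac1k\log\Tr E_k\rho^{\otimes k}\ge\min_{0\le\theta\le1}\left(\log F_\theta(x)-\theta r\right).
\end{equation}
\end{theorem}
The references treat normalized $x$ and $r\ge0$. For normalized $x$ and $r<0$ one takes $E_k=I$, and the general case follows by rescaling $\rho$ and $\sigma$.

\subsection{Catalysts}

From now on $c=(\omega,\gamma)$ is a dichotomy on a space $\cK$ of dimension $d$.

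\begin{definition}[efficiency]
For dichotomies $x,y$ let
\begin{align}
a_c(x\to y) & =\sup\{a>0 : xc^n\pge(a\rho',\sigma')c^n\text{ for some }n\}, \\
a_*(x\to y) & =\min_{0\le\theta\le1}\frac{F_\theta(x)}{F_\theta(y)}.
\end{align}
The efficiency of $c$ is $\eta(c)=\inf_{x,y}a_c(x\to y)/a_*(x\to y)$. We call $c$ universal if $\eta(c)=1$.
\end{definition}

Lemma~\ref{lem:F} gives $a_c\le a_*$ for every $c$. An inequality $xc^n\pge yc^n$ persists when $n$ increases. Hence $c$ is universal exactly when $F_\theta(x)>F_\theta(y)$ for all $\theta\in[0,1]$ implies $xc^n\pge yc^n$ for all large $n$.

\begin{definition}[period]
The real numbers $t$ for which $\gamma^{it}$ commutes with $\omega$ form a closed subgroup of $\mathbb{R}$. The period $p$ of $c$ is $0$ if this subgroup is $\mathbb{R}$, is $\infty$ if it is $\{0\}$, and is its positive generator otherwise.
\end{definition}

Thus $p=0$ means that $\omega$ and $\gamma$ commute. Let $\Pi$ be the spectral projection of $\gamma^{-1/2}\omega\gamma^{-1/2}$ for its largest eigenvalue $F_1(c)$. The span of the common eigenvectors of $\omega$ and $\gamma$ is invariant under both operators. Restricting to it and to its orthogonal complement gives a decomposition
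\begin{equation}\label{eq:decomposition}
c=\ccl+\cq,
\end{equation}
where $\ccl$ is a commuting pair and $\cq$ has no common eigenvector. Either term may be zero.

\begin{lemma}\label{lem:decomposition}
Suppose that $p>0$. Then $\cq$ is nonzero and has period $p$. Moreover, $[\Pi,\gamma]\neq0$ if and only if $F_1(\cq)=F_1(c)$.
\end{lemma}
\begin{proof}
The first statement is clear. If $F_1(\cq)<F_1(c)$, then $\Pi$ is a spectral projection of the commuting part, so it commutes with $\gamma$. Conversely, if $[\Pi,\gamma]=0$, the range of $\Pi$ is spanned by eigenvectors of $\gamma$, and each of these is also an eigenvector of $\omega$. The range then lies in the space of $\ccl$, so $F_1(\cq)<F_1(c)$.
\end{proof}

\subsection{Symmetric states and dilations}

\begin{theorem}[{\cite[Theorem II.7$'$]{ckmr}}]\label{thm:definetti}
Consider a state on $\cH'\otimes\cK^{\otimes n}$ that is invariant under permutations of the copies of $\cK$, and let $k\le n$. Its marginal on $\cH'\otimes\cK^{\otimes k}$ is within $4d^2k/n$ in trace norm of a mixture of states of the form $\phi\otimes\xi^{\otimes k}$.
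\end{theorem}

For an operator $U$ write $U^{(m)}=U^m$ if $m\ge0$ and $U^{(m)}=(U^*)^{-m}$ if $m<0$. If $\norm{U}\le1$, the Sz.-Nagy dilation theorem \cite[Theorem 1.1]{paulsen} provides a unitary $V$ on a larger, possibly infinite dimensional, space such that $U^{(m)}$ is the compression of $V^m$ for every $m\in\mathbb{Z}$. By the spectral theorem, any finitely many rectangular matrices $C_m$ of a common size satisfy
\begin{equation}\label{eq:dilation}
\Big\|\sum_mC_m\otimes U^{(m)}\Big\|\le\max_{|w|=1}\Big\|\sum_mC_mw^m\Big\|.
\end{equation}

\section{Interactions and their symbols}\label{sec:interactions}

In this section and the next, $c$ is faithful. We replace the inequality $xc^n\pge yc^n$ for large $n$ with a positivity condition on the compact set
\begin{equation}
\cY=\{Y\in\cB(\cK) : Y\ge0,\ \Tr Y\omega=1\},
\end{equation}
and then show that most of $\cY$ can be ignored.

\begin{definition}[symbol, interaction]
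Let $T:\cB(\cH\otimes\cK^{\otimes k})\to\cB(\cH'\otimes\cK^{\otimes k})$ be completely positive, where $k\ge0$. Its symbol at $Y\in\cY$ is the completely positive map
\begin{equation}
T_Y(X)=\Tr_{\cK^{\otimes k}}\left[(I\otimes Y^{\otimes k})\,T(X\otimes\omega^{\otimes k})\right].
\end{equation}
We call $T$ an interaction (from $\sigma$ to $\sigma'$) if it is trace nonincreasing and $T(\sigma\otimes\gamma^{\otimes k})\le\sigma'\otimes\gamma^{\otimes k}$. A scalar interaction is one with $\cH=\cH'=\mathbb{C}$ and $\sigma=\sigma'=1$. Its symbol is a nonnegative number.
\end{definition}

The symbol is continuous in $Y$, and it does not change if we let $T$ act as the identity on additional copies of $\cK$. We may therefore form convex combinations of interactions with different values of $k$. If $S$ is a scalar interaction acting on further copies, then $T\otimes S$ has symbol $S_YT_Y$, and it is an interaction whenever $T$ is.

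\begin{proposition}\label{prop:shuffle}
If an interaction $T$ satisfies $T_Y(\rho)>\rho'$ for all $Y\in\cY$, then $xc^n\pge yc^n$ for large $n$.
\end{proposition}
\begin{proof}
By compactness, $T_Y(\rho)-\rho'\ge\delta I$ on $\cY$ for some $\delta>0$. Put $\Omega_n=I\otimes(\omega^{1/2})^{\otimes n}$ and define a Hermitian operator $G$ by
\begin{equation}
T(\rho\otimes\omega^{\otimes k})-\rho'\otimes\omega^{\otimes k}=\Omega_kG\Omega_k.
\end{equation}
If $\phi$ and $\xi$ are states on $\cH'$ and $\cK$, then $Y=\omega^{-1/2}\xi\omega^{-1/2}$ lies in $\cY$, and
\begin{equation}\label{eq:Gproduct}
\Tr G(\phi\otimes\xi^{\otimes k})=\Tr\phi\,(T_Y(\rho)-\rho')\ge\delta.
\end{equation}
Let $\Sigma_n$ be the channel that applies a uniformly random permutation to $n$ copies of $\cK$, and let $\overline{T}=\Sigma_n\circ(T\otimes\id^{\otimes(n-k)})$. This map is trace nonincreasing and satisfies $\overline{T}(\sigma\otimes\gamma^{\otimes n})\le\sigma'\otimes\gamma^{\otimes n}$. Since $\Omega_n$ commutes with permutations,
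\begin{equation}
\overline{T}(\rho\otimes\omega^{\otimes n})-\rho'\otimes\omega^{\otimes n}=\Omega_n\,\Sigma_n(G\otimes I)\,\Omega_n.
\end{equation}
The expectation of $\Sigma_n(G\otimes I)$ in any state equals that of $G\otimes I$ in the symmetrized state. By Theorem~\ref{thm:definetti} and \eqref{eq:Gproduct} it is at least $\delta-4d^2k\norm{G}/n$. Hence $\Sigma_n(G\otimes I)\ge0$ for large $n$.
\end{proof}

Write $B_\theta=\gamma^{-\theta/2}\omega\gamma^{-\theta/2}$ and $Y_\theta=\gamma^{\theta/2}Y\gamma^{\theta/2}$. For $Y\in\cY$ and $\theta\in[0,1]$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
1=\Tr B_\theta Y_\theta\le F_\theta(c)\norm[1/\theta]{Y_\theta}.
\end{equation}

\begin{definition}[critical set]
Let $\cZ\subseteq[0,1]\times\cY$ be the compact set of pairs $(\theta,Y)$ for which \eqref{eq:holder} is an equality, and let $\cZ_\theta=\{Y:(\theta,Y)\in\cZ\}$. We call $Y$ critical if it belongs to some $\cZ_\theta$.
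\end{definition}

To $(\theta,Y)\in\cZ$ we associate the operator $\tau=B_\theta Y_\theta$. Since $B_\theta>0$, the equality cases of H\"older's inequality are as follows. For $\theta<1$ we must have $Y_\theta\propto B_\theta^{\alpha-1}$, so $\cZ_\theta$ is a single point and $\tau=B_\theta^\alpha/\Tr B_\theta^\alpha$. For $\theta=1$ the operator $Y_1$, and hence $\tau$, is supported on the range of $\Pi$. In both cases $\tau$ is a state commuting with $B_\theta$, and
\begin{equation}\label{eq:omegaY}
\omega Y=\gamma^{\theta/2}\tau\gamma^{-\theta/2}.
\end{equation}

\begin{lemma}\label{lem:boost}
If $Y\in\cY$ is not critical, there is a scalar interaction $S$ with $S_Y>1$.
\end{lemma}
\begin{proof}
Consider the dichotomy $c_Y=(Y_1,\gamma)$, for which $F_{1-\theta}(c_Y)=\norm[1/\theta]{Y_\theta}$. As $Y$ is not critical, there is a $\delta>0$ such that $\log F_\theta(c)>\delta-\log F_{1-\theta}(c_Y)$ on $[0,1]$. The left side is convex and the right side is concave, so some affine function $b+r\theta$ lies between them. This means that for all $\theta\in[0,1]$
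\begin{equation}
\log F_\theta(c)-\theta r\ge b,\qquad\log F_\theta(c_Y)-\theta r\ge\delta-b-r.
\end{equation}
Let $E_k$ and $E_k'$ be the tests given by Theorem~\ref{thm:testing} for $c$ and for $c_Y$, both with this value of $r$. Define
\begin{equation}
S(X)=e^{kr}\Tr(E_kX)\,(\gamma^{1/2})^{\otimes k}E_k'(\gamma^{1/2})^{\otimes k}.
\end{equation}
The bound $\Tr E_k'\gamma^{\otimes k}\le e^{-kr}$ makes $S$ trace nonincreasing, and $\Tr E_k\gamma^{\otimes k}\le e^{-kr}$ gives $S(\gamma^{\otimes k})\le\gamma^{\otimes k}$. Finally,
\begin{equation}
S_Y=e^{kr}\Tr(E_k\omega^{\otimes k})\Tr(E_k'Y_1^{\otimes k})\ge e^{k\delta-o(k)},
\end{equation}
which exceeds $1$ for large $k$.
\end{proof}

\begin{proposition}\label{prop:reduction}
If an interaction $T$ satisfies $T_Y(\rho)>\rho'$ for all critical $Y$, then $xc^n\pge yc^n$ for large $n$.
\end{proposition}
\begin{proof}
The critical points form a compact set. Hence for some $\epsilon>0$ the open set $O=\{Y\in\cY:(1-\epsilon)T_Y(\rho)>\rho'\}$ contains all of them. By Lemma~\ref{lem:boost} and compactness of $\cY\setminus O$, there are $\delta>0$ and scalar interactions $S^1,\dots,S^m$ with $\max_jS^j_Y\ge1+\delta$ on $\cY\setminus O$. For small $\lambda>0$ the map $R(X)=\lambda(\Tr X)\sigma'$ is an interaction with $k=0$, and $R(\rho)>0$. The interaction
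\begin{equation}
T'=(1-\epsilon)T+\frac{\epsilon}{m}\sum_{j=1}^mR\otimes(S^j)^{\otimes l}
\end{equation}
satisfies $T'_Y(\rho)>\rho'$ on $O$, and $T'_Y(\rho)\ge\frac{\epsilon}{m}(1+\delta)^lR(\rho)$ outside $O$. For large $l$ we can apply Proposition~\ref{prop:shuffle} to $T'$.
\end{proof}

We will treat each $\theta$ separately and then combine the resulting interactions. The next lemma identifies the quantity from which $\theta$ can be read off.

\begin{lemma}\label{lem:order}
Suppose that $\omega$ is not a multiple of $\gamma$. Then the value of the continuous function $D(\theta,Y)=\Tr\tau(\log\tau-\log\gamma)$ on $\cZ$ determines $\theta$.
\end{lemma}
\begin{proof}
Let $\psi(t)=\log F_t(c)$. The formula $\psi(t)=(1-t)\log\Tr B_t^{1/(1-t)}$ extends $\psi$ to a real analytic function on $(-\infty,1)$. Fix $(\theta,Y)\in\cZ$. The Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
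\psi(t)\ge\Tr\tau\log B_t-(1-t)\Tr\tau\log\tau\qquad(t\le1),
\end{equation}
with equality at $t=\theta$. We have $\frac{d}{dt}B_t=-\frac12((\log\gamma)B_t+B_t\log\gamma)$, and $\tau$ commutes with $B_\theta$. The derivative of the right side of \eqref{eq:gibbs} at $t=\theta$ is therefore
\begin{equation}
\Tr\Big(\tau B_\theta^{-1}\frac{dB_t}{dt}\Big|_{t=\theta}\Big)+\Tr\tau\log\tau=D(\theta,Y).
\end{equation}
It follows that $D(\theta,Y)=\psi'(\theta)$ for $\theta<1$, and that $D(1,Y)$ is at least the left derivative of $\psi$ at $1$. It remains to show that $\psi$ is strictly convex on $[0,1]$.

If it is not, then convexity, analyticity and continuity make it affine, so $\psi'(0)=\psi(1)-\psi(0)$. Put $\hat\omega=\omega/\Tr\omega$ and $\lambda=F_1(\hat\omega,\gamma)$. The last equality reads $\Tr\hat\omega(\log(\lambda\gamma)-\log\hat\omega)=0$. The operator in parentheses is positive semidefinite by operator monotonicity of the logarithm, and $\hat\omega>0$. Hence $\hat\omega=\lambda\gamma$, contrary to the assumption.
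\end{proof}

\section{Transformations on the critical set}\label{sec:construction}

Here we construct the interaction required in Proposition~\ref{prop:reduction}. Its Kraus operators act on the catalyst through polynomials in averages of single-copy operators.

\subsection{Collective operators}

Fix an orthonormal basis of $\cK$ with $\gamma\ket{\mu}=\gamma_\mu\ket{\mu}$. Let $\cA$ be the algebra of noncommutative polynomials in variables $e_{\mu\nu}$, with the involution $e_{\mu\nu}^*=e_{\nu\mu}$. We evaluate $U\in\cA$ in two ways. The operator $U_k$ on $\cK^{\otimes k}$ is obtained by substituting
\begin{equation}
e_{\mu\nu}\mapsto\frac1k\sum_{j=1}^kI^{\otimes(j-1)}\otimes\ketbra{\mu}{\nu}\otimes I^{\otimes(k-j)}.
\end{equation}
For $\zeta\in\cB(\cK)$, the number $U[\zeta]$ is obtained by substituting $e_{\mu\nu}\mapsto\bra{\nu}\zeta\ket{\mu}$. The first substitution respects the involution, and so does the second when $\zeta$ is Hermitian.

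Give $e_{\mu\nu}$ the weight $\log(\gamma_\nu/\gamma_\mu)$, and let weights add under multiplication. We say that $U$ has weight $h$ if all its monomials do. In that case $U^*$ has weight $-h$, and for real $s$
\begin{equation}\label{eq:weight}
(\gamma^{-s})^{\otimes k}U_k(\gamma^s)^{\otimes k}=e^{hs}U_k,\qquad U[\gamma^s\tau\gamma^{-s}]=e^{hs}U[\tau].
\end{equation}

The following law of large numbers is of the kind used in mean field theory \cite{rw}.

\begin{lemma}\label{lem:lln}
For $U,V\in\cA$ the norms $\norm{U_k}$ are bounded, $\norm{[U_k,V_k]}=O(1/k)$, and uniformly in $Y\in\cY$
\begin{equation}
\lim_{k\to\infty}\Tr\left(Y^{\otimes k}U_k\,\omega^{\otimes k}V_k^*\right)=U[\omega Y]\,\overline{V[\omega Y]}.
\end{equation}
\end{lemma}
\begin{proof}
It suffices to consider monomials, for which $\norm{U_k}\le1$. Expanding the averages assigns each variable of $U$ and $V$ to one of the $k$ copies. Two variables share a copy in only a fraction $O(1/k)$ of the assignments. In all other assignments the factors commute, which proves the commutator bound.

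In the trace, every unused copy contributes $\Tr Y\omega=1$, so all terms are bounded uniformly in $k$ and $Y$. If no copy is shared, a variable $e_{\mu\nu}$ of $U$ contributes $\Tr(Y\ketbra{\mu}{\nu}\omega)=e_{\mu\nu}[\omega Y]$, and a variable of $V$ contributes the complex conjugate of the corresponding expression.
\end{proof}

Let $q_l(r)=\sum_{j=0}^l\binom{2j}{j}4^{-j}(1-r)^j$ be the Taylor polynomials of $r^{-1/2}$ at $1$. Then
\begin{equation}\label{eq:q}
0\le rq_l(r)^2\le1\text{ on }[0,1],\qquad rq_l(r)^2\to1\text{ uniformly on }[r_0,1]\text{ for each }r_0>0.
\end{equation}
For a state $\tau$ let $\Gamma(\tau)\subseteq\mathbb{R}$ be the group generated by the weights of those $e_{\mu\nu}$ with $e_{\mu\nu}[\tau]\neq0$.

\begin{lemma}\label{lem:ladder}
Let $(\theta,Y)\in\cZ$ with $\theta<1$, and let $\tau$ be the associated state.
\begin{enumerate}[(i)]
\item If $0<p<\infty$, then $\Gamma(\tau)=\frac{2\pi}{p}\mathbb{Z}$. If $p=\infty$, then $\Gamma(\tau)$ is dense.
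\item For $h\in\Gamma(\tau)$ and $\epsilon>0$ there is a $U\in\cA$ of weight $h$ such that $|U[\tau]-1|<\epsilon$ and $\norm{U_k}\le1$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The unitary $\gamma^{it}$ commutes with $\tau$ exactly when $t\Gamma(\tau)\subseteq2\pi\mathbb{Z}$. Since $\tau\propto B_\theta^\alpha$, it commutes with $\tau$ exactly when it commutes with $B_\theta$, or equivalently with $\omega$. The claim follows because a subgroup of $\mathbb{R}$ is cyclic or dense.

(ii): Suppose that $v=e_{\mu\nu}$ has $v[\tau]\neq0$. By \eqref{eq:q}, the polynomial $U=v\,q_l(v^*v)$ satisfies $U_k^*U_k\le I$, and $|U[\tau]|\to1$ as $l\to\infty$. It has the same weight as $v$, and multiplying by a phase makes $U[\tau]$ positive. The set of weights of such $v$ is symmetric about $0$, so every $h\in\Gamma(\tau)$ is a finite sum of them. Take the corresponding product.
\end{proof}

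\subsection{A single R\'enyi order}

Let $\mathbb{S}=\{z\in\mathbb{C}:0\le\re z\le\frac12\}$. Consider a finite family of bounded continuous functions $K_j:\mathbb{S}\to\cB(\cH,\cH')$ that are holomorphic in the interior. We call it \emph{admissible} if
\begin{subequations}\label{eq:admissible}
\begin{align}
\sum_jK_j(z)^*K_j(z) & \le I\qquad(\re z=0), \\
\sum_jK_j(z)\sigma K_j(z)^* & \le\sigma'\qquad(\re z=\tfrac12).
\end{align}
\end{subequations}
Both conditions are norm bounds. The first says that the column $(K_j(z))_j$ is a contraction, and the second that the row $({\sigma'}^{-1/2}K_j(z)\sigma^{1/2})_j$ is one. At an interior point of the strip a family need satisfy neither of them. Nevertheless, if the family is periodic, the catalyst can implement its value there.

\begin{proposition}\label{prop:realization}
Let $(\theta,Y)\in\cZ$ with $\theta<1$, let $s=\theta/2$, and let $0<h\in\Gamma(\tau)$. Suppose that $(K_j)$ is admissible and $K_j(z+2\pi i/h)=K_j(z)$. Then the map $X\mapsto\sum_jK_j(s)XK_j(s)^*$ is a limit of symbols $T_Y$ of interactions.
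\end{proposition}
\begin{proof}
Convolution with the Fej\'er kernels in the imaginary direction preserves \eqref{eq:admissible}, and approximates each $K_j$ uniformly by Laurent polynomials in $e^{hz}$. We may therefore assume that $K_j(z)=\sum_mK_{j,m}e^{mhz}$ is a finite sum. Take $U$ as in Lemma~\ref{lem:ladder}, and let $T$ have the Kraus operators
\begin{equation}
M_j=\sum_mK_{j,m}\otimes U_k^{(m)}.
\end{equation}
By \eqref{eq:dilation} and the first condition in \eqref{eq:admissible}, the column $(M_j)_j$ is a contraction. Thus $T$ is trace nonincreasing. The polynomial $U^{(m)}$ has weight $mh$, so \eqref{eq:weight} gives
\begin{equation}
(\sigma'\otimes\gamma^{\otimes k})^{-1/2}M_j(\sigma\otimes\gamma^{\otimes k})^{1/2}=\sum_me^{mh/2}{\sigma'}^{-1/2}K_{j,m}\sigma^{1/2}\otimes U_k^{(m)}.
\end{equation}
By \eqref{eq:dilation} and the second condition, the row formed by these operators is a contraction. Hence $T(\sigma\otimes\gamma^{\otimes k})\le\sigma'\otimes\gamma^{\otimes k}$, and $T$ is an interaction.

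By Lemma~\ref{lem:lln}, \eqref{eq:omegaY} and \eqref{eq:weight}, as $k\to\infty$ the symbol $T_Y$ converges to the map with Kraus operators
\begin{equation}
\sum_mK_{j,m}U^{(m)}[\omega Y]=\sum_mK_{j,m}e^{mhs}U^{(m)}[\tau].
\end{equation}
These tend to $K_j(s)$ as $U[\tau]\to1$.
\end{proof}

The admissible family that we wish to use is not periodic. We will multiply it by a window function and sum its translates. The cost of doing so is
\begin{equation}\label{eq:eta0}
\eta_0(p)=\frac{(1-\kappa^4)^2}{(1+\kappa)^8}\prod_{m=1}^\infty\tanh^4(\pi mp),\qquad\kappa=e^{-\pi p},
\end{equation}
where $0<p<\infty$. We also put $\eta_0(\infty)=1$. Then $0<\eta_0(p)\le1$, and
\begin{equation}\label{eq:eta0bound}
\eta_0(p)\ge1-8e^{-\pi p}.
\end{equation}
To check \eqref{eq:eta0bound} we may assume $\kappa<1/8$. From $\tanh(\pi mp)\ge1-2\kappa^{2m}$ we get $(1+\kappa)^8\eta_0(p)\ge1-2\kappa^4-8\kappa^2/(1-\kappa^2)\ge1-9\kappa^2$. On the other hand $(1+\kappa)^8(1-8\kappa)\le e^{8\kappa}(1-8\kappa)\le1-32\kappa^2$.

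\begin{lemma}\label{lem:window}
Let $0<s<\frac12$ and $0<p<\infty$. There is a continuous function $\varphi$ on $\mathbb{S}$, holomorphic in the interior and decaying exponentially as $|\im z|\to\infty$, such that
\begin{enumerate}[(i)]
\item $\sum_{m\in\mathbb{Z}}|\varphi(z+imp)|\le1$ on the boundary of $\mathbb{S}$,
\item $\varphi(s+imp)=0$ for all integers $m\neq0$,
\item $|\varphi(s)|^2\ge\eta_0(p)$.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\kappa=e^{-\pi p}$ let $\varphi=\varphi_0\prod_{m\ge1}b_m$, where
\begin{equation}
\varphi_0(z)=\frac{1-\kappa^4}{(1+\kappa^2+2\kappa\sin2\pi z)^2},\qquad b_m(z)=\frac{\sin^2\pi(z-s)+\sinh^2\pi mp}{\sin^2\pi(z+s)+\sinh^2\pi mp}.
\end{equation}
Write $z=u+it\in\mathbb{S}$. Since $\re\sin2\pi z\ge0$, the function $\varphi_0$ has no pole in $\mathbb{S}$, and it is $O(e^{-4\pi|t|})$. On both boundary lines $\sin2\pi z=\pm i\sinh2\pi t$. With $\ell(t)=(1+e^{-4\pi t})^{-1}$ this gives
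\begin{equation}
|\varphi_0(z)|=\frac{1-\kappa^4}{(1+\kappa^2e^{4\pi t})(1+\kappa^2e^{-4\pi t})}=\ell\left(t+\frac p2\right)-\ell\left(t-\frac p2\right).
\end{equation}
The sum $\sum_m|\varphi_0(z+imp)|$ therefore telescopes to $1$ on the boundary.

The function $b_m$ is the product of the two quotients $\sin\pi(z-s\pm imp)/\sin\pi(z+s\pm imp)$. Their denominators do not vanish on $\mathbb{S}$, because $0<u+s<1$. They have modulus at most $1$, because $|\sin(v+iw)|^2=\sin^2v+\sinh^2w$ for real $v,w$, and
\begin{equation}
\sin^2\pi(u+s)-\sin^2\pi(u-s)=\sin2\pi u\,\sin2\pi s\ge0.
\end{equation}
Moreover $b_m=1+O(\kappa^{2m})$ uniformly on compact subsets of $\mathbb{S}$, so the product converges there. This proves the regularity, the decay and (i). Property (ii) holds since $b_m(s\pm imp)=0$. Finally, $\varphi_0(s)\ge(1-\kappa^4)(1+\kappa)^{-4}$ and $b_m(s)\ge\tanh^2\pi mp$, which gives (iii).
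\end{proof}

\begin{proposition}\label{prop:local}
Suppose that $\omega$ and $\gamma$ have no common eigenvector. Let $\theta\in[0,1]$ and assume $\eta_0(p)F_\theta(x)>F_\theta(y)$. Then there is an interaction $T$ with $T_Y(\rho)>\rho'$ for all $Y\in\cZ_\theta$.
\end{proposition}
\begin{proof}
Note that $p>0$, and recall that $\cZ_\theta$ is a single point for $\theta<1$.

\emph{The case $0<\theta<1$.} By Lemma~\ref{lem:ladder} there is a positive $h\in\Gamma(\tau)$ such that $p'=2\pi/h$ satisfies $\eta_0(p')F_\theta(x)>F_\theta(y)$. We take $p'=p$ if $p$ is finite, and $h$ sufficiently small otherwise. Choose $\rho''>\rho'/\eta_0(p')$ with $F_\theta(\rho'',\sigma')\le F_\theta(x)$. Put $s=\theta/2$ and
\begin{equation}
A=(\sigma^{-s}\rho\sigma^{-s})^\alpha,\qquad A'=({\sigma'}^{-s}\rho''{\sigma'}^{-s})^\alpha,
\end{equation}
so that $\Tr A'\le\Tr A$. With $j$ and $l$ running over orthonormal bases of $\cH'$ and $\cH$, define
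\begin{equation}
L_{jl}(z)=(\Tr A)^{-1/2}\,{\sigma'}^{z}{A'}^{1/2-z}\ketbra{j}{l}A^z\sigma^{-z}.
\end{equation}
These functions are entire and bounded on $\mathbb{S}$, and
\begin{equation}\label{eq:Lmap}
\sum_{j,l}L_{jl}(z)XL_{jl}(z)^*=\frac{\Tr\left(A^z\sigma^{-z}X\sigma^{-\bar z}A^{\bar z}\right)}{\Tr A}\,{\sigma'}^z{A'}^{1-2\re z}{\sigma'}^{\bar z}.
\end{equation}
For $\re z=0$ the map \eqref{eq:Lmap} is trace nonincreasing, and for $\re z=\frac12$ it sends $\sigma$ to $\sigma'$. The family is thus admissible. At $z=s$ the map sends $\rho$ to $\rho''$, since $\sigma^{-s}\rho\sigma^{-s}=A^{1-2s}$ and ${\sigma'}^s{A'}^{1-2s}{\sigma'}^s=\rho''$.

Let $\varphi$ be given by Lemma~\ref{lem:window} for $s$ and $p'$, and set
\begin{equation}
K_{jl}(z)=\sum_{m\in\mathbb{Z}}\varphi(z+imp')L_{jl}(z+imp').
\end{equation}
This family has period $2\pi i/h$, and it is admissible by the triangle inequality. Also $K_{jl}(s)=\varphi(s)L_{jl}(s)$, so its value at $s$ sends $\rho$ to $|\varphi(s)|^2\rho''>\rho'$. Proposition~\ref{prop:realization} now provides $T$.

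\emph{The case $\theta=0$.} Choose $\rho''>\rho'$ with $\Tr\rho''\le\Tr\rho$, and let $L_j$ be Kraus operators of the trace-nonincreasing map $X\mapsto(\Tr X)\rho''/\Tr\rho$. Take a positive $h\in\Gamma(\tau)$. For a large integer $m$ the family $K_j(z)=e^{-mhz}L_j$ is admissible, because $e^{-mh}\sum_jL_j\sigma L_j^*\le\sigma'$. Its value at $0$ sends $\rho$ to $\rho''$, and Proposition~\ref{prop:realization} applies again.

\emph{The case $\theta=1$.} Let $v_j$ enumerate the elements $e_{\mu\nu}/d$ of positive weight, let $h_j$ be their weights, and put $h=\min_jh_j>0$. The polynomial $R=\sum_jv_jv_j^*$ has weight $0$, and $0\le R_k\le I$. For $Y\in\cZ_1$ the state $\tau$ does not commute with $\gamma$. Otherwise its support, which lies in the range of $\Pi$, would contain an eigenvector of $\gamma$, and this would be an eigenvector of $\omega$ as well. By compactness, $R[\tau]=\sum_j|v_j[\tau]|^2$ lies in an interval $[r_0,1]$ with $r_0>0$, for all $Y\in\cZ_1$.

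Let $S$ be the map on $\cB(\cK^{\otimes k})$ with Kraus operators $e^{-h_j/2}q_l(R_k)(v_j)_k$. By \eqref{eq:weight}, \eqref{eq:q} and Lemma~\ref{lem:lln}, for fixed $l$ and $k\to\infty$ we have
\begin{subequations}
\begin{align}
S(\gamma^{\otimes k}) & =(\gamma^{1/2})^{\otimes k}R_kq_l(R_k)^2(\gamma^{1/2})^{\otimes k}\le\gamma^{\otimes k}, \\
S^*(I) & \le e^{-h}\sum_j(v_j)_k^*\,q_l(R_k)^2(v_j)_k\le e^{-h}(1+O(1/k))I, \\
S_Y & \to R[\tau]\,q_l(R[\tau])^2\quad\text{uniformly on }\cZ_1.
\end{align}
\end{subequations}
Choosing first $l$ and then $k$ large, we obtain scalar interactions with $S^*(I)\le e^{-h/2}I$ whose symbols are arbitrarily close to $1$, uniformly on $\cZ_1$.

Take $T_0$ from Lemma~\ref{lem:F}\ref{it:top}, and note that $T_0(\rho)=F_1(x)\sigma'>\rho'$. Fix $m$ with $e^{-mh/2}\norm{T_0^*(I)}\le1$. Then $T=T_0\otimes S^{\otimes m}$ is an interaction with $T_Y(\rho)=S_Y^mT_0(\rho)$. This exceeds $\rho'$ on $\cZ_1$ once $S_Y$ is close enough to $1$.
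\end{proof}

\subsection{All orders at once}

\begin{proposition}\label{prop:gluing}
Suppose that $\omega$ is not a multiple of $\gamma$, and that for every $\theta\in[0,1]$ some interaction satisfies $T_Y(\rho)>\rho'$ on $\cZ_\theta$. Then a single interaction satisfies this inequality for all critical $Y$.
\end{proposition}
\begin{proof}
Let $D$ be the function in Lemma~\ref{lem:order}, and let $r\in D(\cZ)$. All points of $D^{-1}(r)$ have the same $\theta$, so one interaction satisfies the inequality at all of them. The subset of $\cZ$ on which this interaction fails is compact, and its image under $D$ does not contain $r$. Hence the interaction works on $D^{-1}(J)$ for some open interval $J\ni r$.

Cover $D(\cZ)$ by finitely many such intervals $J_j$, with interactions $T^j$. Choose continuous real functions $\chi_j$, compactly supported in $J_j$, such that $\sum_j\chi_j^2\le1$ on $\mathbb{R}$ with equality on $D(\cZ)$. By compactness there is a $\delta>0$ with
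\begin{equation}\label{eq:partition}
\sum_j\chi_j(D(\theta,Y))^2\,T^j_Y(\rho)\ge\rho'+\delta I\qquad\text{on }\cZ.
\end{equation}

We realize the weights in \eqref{eq:partition} by a measurement on further copies of the catalyst. For $m\ge1$ the polynomial $C_m=\sum_{\mu_1,\dots,\mu_m}e_{\mu_1\mu_2}e_{\mu_2\mu_3}\cdots e_{\mu_m\mu_1}$ is self-adjoint, has weight $0$, and satisfies $C_m[\tau]=\Tr\tau^m$. Approximate $t\log t$ uniformly on $[0,1]$ by a real polynomial $\sum_{m\ge1}\lambda_mt^m$, and put
\begin{equation}
W=\sum_m\lambda_mC_m-\sum_\mu(\log\gamma_\mu)e_{\mu\mu}.
\end{equation}
Then $W$ is self-adjoint of weight $0$. On $\cZ$ the value $W[\omega Y]=W[\tau]$ is real, and it can be made as close to $D$ as we wish, uniformly. Fix a compact interval containing these values and the spectra of all $W_k$. On it, approximate each $\chi_j$ uniformly by a real polynomial $g_j$, keeping $\sum_jg_j^2\le1$.

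Let $S^j(X)=g_j(W_k)Xg_j(W_k)$. The operator $W_k$ commutes with $\gamma^{\otimes k}$ by \eqref{eq:weight}. Hence $\sum_j(S^j)^*(I)\le I$ and $\sum_jS^j(\gamma^{\otimes k})\le\gamma^{\otimes k}$, so $T=\sum_jT^j\otimes S^j$ is an interaction. By Lemma~\ref{lem:lln}, $S^j_Y\to g_j(W[\tau])^2$ uniformly on $\cZ$ as $k\to\infty$. Choosing $W$, the $g_j$ and $k$ in this order, we can bring $T_Y(\rho)=\sum_jS^j_YT^j_Y(\rho)$ within $\delta/2$ of the left side of \eqref{eq:partition} in norm.
\end{proof}

It remains to allow a commuting summand in the catalyst.

\begin{theorem}\label{thm:sufficient}
Let $c$ be a faithful noncommuting dichotomy with period $p$, decomposed as in \eqref{eq:decomposition}. Suppose that
\begin{equation}\label{eq:sufficient}
\eta_0(p)F_\theta(x)>F_\theta(y)\text{ for all }\theta\in[0,1],\qquad F_1(x)F_1(\cq)\ge F_1(y)F_1(c).
\end{equation}
Then $xc^n\pge yc^n$ for large $n$. In particular $\eta(c)\ge\min\{\eta_0(p),F_1(\cq)/F_1(c)\}$.
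\end{theorem}
\begin{proof}
Choose $\epsilon>0$ such that the first condition still holds with $(1-\epsilon)x$ in place of $x$. Apply Propositions~\ref{prop:local}, \ref{prop:gluing} and~\ref{prop:reduction} to the catalyst $\cq$, which has period $p$ and no common eigenvector. They give a $j_0$ such that
\begin{equation}\label{eq:manyq}
(1-\epsilon)x\cq^j\pge y\cq^j\qquad(j\ge j_0).
\end{equation}
If $\ccl=0$, this proves the claim. Otherwise the second condition gives $F_1(x\cq)\ge F_1(y\ccl)$, so $mx\cq\pge y\ccl$ for some $m$ by Lemma~\ref{lem:F}\ref{it:top}. Now
\begin{equation}
xc^n\pge\sum_{j=j_0}^n\binom{n}{j}(1-\epsilon)x\cq^j\ccl^{n-j}+\sum_{j=0}^{j_0-1}\binom{n}{j+1}\epsilon\,x\cq^{j+1}\ccl^{n-j-1}.
\end{equation}
By \eqref{eq:manyq}, the $j$th term of the first sum dominates $\binom{n}{j}y\cq^j\ccl^{n-j}$. The same is true in the second sum once $\epsilon\binom{n}{j+1}\ge m\binom{n}{j}$ for all $j<j_0$, which holds for large $n$. Adding these inequalities gives $xc^n\pge yc^n$.

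For the last statement, let $x,y$ be arbitrary. If $a<\min\{\eta_0(p),F_1(\cq)/F_1(c)\}\,a_*(x\to y)$, then $x$ and $(a\rho',\sigma')$ satisfy \eqref{eq:sufficient}.
\end{proof}

\section{Obstructions}\label{sec:obstructions}

We now show that both conditions on the catalyst are necessary. The propositions in this section do not assume that $c$ is faithful.

For a periodic catalyst we construct a monotone that is multiplicative with respect to $c$, but not in general. With $B=\sigma^{-1/4}\rho\sigma^{-1/4}$ let
\begin{equation}
G_x(u)=\Tr\left(B\sigma^{iu}B\sigma^{-iu}\right)\qquad(u\in\mathbb{R}).
\end{equation}
For each $u$ this quantity is additive and multiplicative in $x$. It satisfies $0\le G_x(u)\le G_x(0)=\Q_2(x)$, and the upper bound is attained if $\sigma^{iu}$ commutes with $\rho$. For $t>0$ define
\begin{equation}
\Phi_t(x)=\frac{\sum_{m\in\mathbb{Z}}\sech(\pi mt)\,G_x(mt)}{\sum_{m\in\mathbb{Z}}\sech(\pi mt)}.
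\end{equation}

\begin{proposition}\label{prop:periodic}
The function $\Phi_t$ is additive and monotone under $\pge$. It agrees with $\Q_2$ on commuting pairs, but not on all pairs. If $\gamma^{it}$ commutes with $\omega$, then $\Phi_t(xc)=\Phi_t(x)\Phi_t(c)$ for all $x$, and
\begin{equation}\label{eq:upper}
\eta(c)\le\Big(\sum_{m\in\mathbb{Z}}\sech(\pi mt)\Big)^{-1/2}<1.
\end{equation}
\end{proposition}
\begin{proof}
Additivity, the values on commuting pairs and the product rule follow from the properties of $G_x$. For monotonicity we start from the measured quasi-entropy of order $2$ in its variational form \cite{bft},
\begin{equation}
\Phi(x)=\max_{L\ge0}\left(2\Tr\rho L-\Tr\sigma L^2\right).
\end{equation}
It is monotone: if $T$ witnesses $x\pge y$ and $L\ge0$, then $\Tr\rho'L\le\Tr\rho T^*(L)$, and the Kadison--Schwarz inequality gives $\Tr\sigma'L^2\ge\Tr\sigma T^*(L)^2$. Among Hermitian $L$ the maximizer solves $\sigma L+L\sigma=2\rho$. It equals $2\int_0^\infty e^{-v\sigma}\rho e^{-v\sigma}\,dv$, so it is positive semidefinite. We evaluate $\Phi(x)=\Tr\rho L$ in an eigenbasis of $\sigma$ and use $\int e^{iwu}\sech(\pi u)\,du=\sech(w/2)$. This gives
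\begin{equation}
\Phi(x)=\sum_{j,l}\frac{2|\rho_{jl}|^2}{\sigma_j+\sigma_l}=\int_{\mathbb{R}}G_x(u)\sech(\pi u)\,du.
\end{equation}

For $l\ge1$ and $h>0$ let $z_{l,h}$ be the dichotomy on $\mathbb{C}^l$ for which $\sigma=\diag(1,e^h,\dots,e^{(l-1)h})$ and $B$ is the projection onto $(1,\dots,1)$. Then
\begin{equation}
G_{z_{l,h}}(u)=\Big|\frac1l\sum_{j=0}^{l-1}e^{ijhu}\Big|^2.
\end{equation}
In particular $z=z_{2,2\pi/t}$ has $G_z(u)=\cos^2(\pi u/t)$, and therefore
\begin{equation}
\Phi(xz^n)=\int_{-t/2}^{t/2}\cos^{2n}(\pi u/t)\sum_{m\in\mathbb{Z}}G_x(u+mt)\sech(\pi(u+mt))\,du.
\end{equation}
The sum is continuous in $u$, and the weight $\cos^{2n}(\pi u/t)$ concentrates at $0$. Hence $\Phi_t(x)=\lim_n\Phi(xz^n)/\Phi(z^n)$ is a limit of monotone functions.

Next let $x_l=z_{l,2\pi/(lt)}$. Then $\Q_2(x_l)=1$, while $G_{x_l}(mt)=0$ unless $l$ divides $m$. Thus $\Phi_t(x_l)\to(\sum_m\sech(\pi mt))^{-1}<1$ as $l\to\infty$. A supporting line of $\theta\mapsto\log F_\theta(x_l)$ at $\theta=\frac12$ defines a dichotomy $y_l=(u,v)$ on $\mathbb{C}$ with $uv^{-\theta}\le F_\theta(x_l)$ for all $\theta$ and $u^2/v=1$. So $a_*(x_l\to y_l)=1$. If $x_lc^n\pge(au,v)c^n$, then applying $\Phi_t$ and cancelling $\Phi_t(c)^n$ gives $a^2\le\Phi_t(x_l)$. Letting $l\to\infty$ proves \eqref{eq:upper}.
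\end{proof}

The second obstruction sits at the largest likelihood ratio. It resembles the conditions at the vertices of the Newton polytope in \cite{handelman}.

\begin{proposition}\label{prop:top}
If $\Pi$ commutes with $\gamma$, then $\eta(c)<1$.
\end{proposition}
\begin{proof}
Put $\Lambda=F_1(c)$. The projection $\Pi$ commutes with $\omega$ too, so $c=(\Lambda\gamma',\gamma')+c'$, where $\gamma'$ is the restriction of $\gamma$ to the range of $\Pi$. There is an $R>1$ such that $c'=0$ or $F_1(c')\le\Lambda/R$. The function
\begin{equation}
H_n(\rho,\sigma)=\max_{0\le E\le I}\Tr E(\rho-\Lambda^n\sigma)
\end{equation}
is additive and monotone. Let $x=(m,m)+(\epsilon R,\epsilon)$ with $m,\epsilon>0$. Every summand of $xc^n$ containing a factor $c'$ has $F_1\le\Lambda^n$, so $H_n$ vanishes on it. Consequently
\begin{equation}
H_n(xc^n)=\epsilon(R-1)(\Lambda\Tr\gamma')^n,\qquad H_n((a,1)c^n)\ge(a-1)(\Lambda\Tr\gamma')^n.
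\end{equation}
This shows that $a_c(x\to1)\le1+\epsilon(R-1)$. On the other hand, $a_*(x\to1)=\inf_{\alpha\ge1}(m+\epsilon R^\alpha)^{1/\alpha}$ tends to $R$ as $m\to\infty$. Letting $m\to\infty$ and then $\epsilon\to0$ gives $\eta(c)\le1/R$.
\end{proof}

The classification follows by combining these bounds with Theorem~\ref{thm:sufficient}.

\begin{theorem}\label{thm:main}
Let $c=(\omega,\gamma)$ be a faithful dichotomy with period $p$, and let $\Pi$ be the projection onto the top eigenspace of $\gamma^{-1/2}\omega\gamma^{-1/2}$.
\begin{enumerate}[(i)]
\item $c$ is universal if and only if $p=\infty$ and $[\Pi,\gamma]\neq0$.
\item $\eta(c)>0$ if and only if $[\omega,\gamma]\neq0$.
\item If $[\Pi,\gamma]\neq0$ and $p<\infty$, then
\begin{equation}
1-8e^{-\pi p}\le\eta(c)\le(1+2\sech\pi p)^{-1/2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
If $[\Pi,\gamma]\neq0$, then $p>0$, and Lemma~\ref{lem:decomposition} and Theorem~\ref{thm:sufficient} give $\eta(c)\ge\eta_0(p)$. With \eqref{eq:eta0bound} this proves sufficiency in (i) and the lower bound in (iii). Necessity in (i) follows from Propositions~\ref{prop:periodic} and~\ref{prop:top}, and the upper bound in (iii) from \eqref{eq:upper} with $t=p$. If $[\omega,\gamma]\neq0$, the bound in Theorem~\ref{thm:sufficient} is positive. If $[\omega,\gamma]=0$, then \eqref{eq:upper} holds for every $t>0$, and $t\to0$ gives $\eta(c)=0$.
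\end{proof}

Faithfulness cannot be dropped from (i). A pure state may satisfy both conditions, but is excluded by the following argument.

\begin{proposition}\label{prop:pure}
If $\omega$ has rank one, then $c$ is not universal.
\end{proposition}
\begin{proof}
Let $y=(\ketbra{v}{v},\sigma')$ and $\omega^{\otimes n}=\ketbra{w}{w}$. Suppose that a map with Kraus operators $M_j$ witnesses $xc^n\pge(a\ketbra{v}{v},\sigma')c^n$. The inequality for the first components yields vectors $\xi_j\in\cH$ with $\sum_j\norm{\xi_j}^2\le1$ and
\begin{equation}
\sqrt{a}\,v\otimes w=\sum_jM_j(\rho^{1/2}\xi_j\otimes w).
\end{equation}
After a unitary change of Kraus operators we may assume that the vectors $\rho^{1/2}\xi_j$ are orthogonal. Put $\Xi=\sum_j\ketbra{\xi_j}{\xi_j}$. Each $M_j$ is a contraction, and so is the row with entries $(\sigma'\otimes\gamma^{\otimes n})^{-1/2}M_j(\sigma\otimes\gamma^{\otimes n})^{1/2}$. After cancelling the factors involving $w$, these two facts give
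\begin{equation}\label{eq:pure}
\sqrt{aF_0(y)}\le\Tr(\rho^{1/2}\Xi\rho^{1/2})^{1/2},\qquad aF_1(y)\le\Tr\Xi\rho^{1/2}\sigma^{-1}\rho^{1/2}.
\end{equation}

Now let $x$ be faithful and normalized with $\rho\neq\sigma$, and put $b=F_1(x)-1>0$. Define $y_m$ by $v=(1,\sqrt{b/m})$ and $\sigma'=\diag(1,1/m)$, so that $F_\theta(y_m)=1+bm^{\theta-1}$. Since $F_\theta(x)\ge1$ is continuous in $\theta$, we have $a_*(x\to y_m)\to1$ as $m\to\infty$. If $c$ were universal, then \eqref{eq:pure} and compactness would give a $\Xi\ge0$ with $\Tr\Xi\le1$ such that
\begin{equation}
\Tr(\rho^{1/2}\Xi\rho^{1/2})^{1/2}\ge1,\qquad\Tr\Xi\rho^{1/2}\sigma^{-1}\rho^{1/2}\ge\norm{\rho^{1/2}\sigma^{-1}\rho^{1/2}}.
\end{equation}
The first inequality says that $\Xi$ has fidelity one with $\rho$, so $\Xi=\rho>0$. The second then makes $\rho^{1/2}\sigma^{-1}\rho^{1/2}$ a multiple of the identity, contradicting $\rho\neq\sigma$.
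\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Qubits and qutrits}

Let $c$ be faithful with $d\ge3$. Suppose that $\gamma$ has simple spectrum and that no entry of $\omega$ vanishes in its eigenbasis. Then there is no common eigenvector, so $[\Pi,\gamma]\neq0$. Hence $c$ is universal exactly when two of the nonzero numbers $\log(\gamma_\nu/\gamma_\mu)$ have an irrational ratio. This is the case for Lebesgue almost every pair of states. An explicit example is
\begin{equation}\label{eq:qutrit}
\gamma=\frac16\begin{bmatrix}1&0&0\\0&2&0\\0&0&3\end{bmatrix},\qquad\omega=\frac16\begin{bmatrix}1&\epsilon&\epsilon\\ \epsilon&2&\epsilon\\ \epsilon&\epsilon&3\end{bmatrix},\qquad0<\epsilon<1.
\end{equation}

For $d=2$ some $\gamma^{it}$ with $t>0$ is a multiple of the identity, so no qubit pair is universal. A faithful noncommuting qubit pair has no common eigenvector, and its period is $2\pi/h$ with $h=|\log(\gamma_2/\gamma_1)|$. Its loss $1-\eta(c)$ is therefore of order $e^{-2\pi^2/h}$ for small $h$, whatever the size of the off-diagonal entry of $\omega$. Already for $h=1$ it lies between $5\cdot10^{-9}$ and $2.2\cdot10^{-8}$.

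If two faithful noncommuting qubit pairs have incommensurate periods, their product has period $\infty$. Its top projection is the tensor product of the two top projections, which does not commute with the reference operator. The product is thus universal although neither factor is.

\subsection{Axiomatic characterization}

For the characterization of the quasi-entropies only the period matters, because the second condition in \eqref{eq:sufficient} can be arranged at a negligible cost.

\begin{theorem}\label{thm:axioms}
Let $c$ be a faithful normalized dichotomy with period $p$. Consider the functions $f:\cD\to\mathbb{R}_{\ge0}$ that are additive and monotone under $\pge$, and satisfy $f(1)=1$ and $f(xc)=f(x)f(c)$ for all $x$. If $p=\infty$, these are exactly the functions $\Q_\alpha$ with $\alpha\ge1$. If $p<\infty$, there are others.
\end{theorem}
\begin{proof}
Each $\Q_\alpha$ has the listed properties. If $p<\infty$, choose $t>0$ such that $\gamma^{it}$ commutes with $\omega$. By Proposition~\ref{prop:periodic}, $\Phi_t$ has them too and differs from every $\Q_\alpha$.

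Let $p=\infty$ and let $f$ be as stated. Since $c\pge1$, we have $f(c)\ge1$. Write $\hat x$ for the function $\alpha\mapsto\Q_\alpha(x)$ on $[1,\infty)$. We claim that
\begin{equation}\label{eq:positive}
\hat x\ge\hat y\implies f(x)\ge f(y).
\end{equation}
We may assume $y\neq0$. Let $u=(M,1)$ with $M>F_1(y)F_1(c)/F_1(\cq)$. For every positive integer $m$, the elements $mx+u$ and $my$ satisfy \eqref{eq:sufficient}. Indeed $m\Q_\alpha(x)+M^\alpha>m\Q_\alpha(y)$ for all $\alpha\ge1$, while $F_1(mx+u)\ge M$ and $F_1(my)=F_1(y)$. Hence $(mx+u)c^n\pge myc^n$ for some $n$. Applying $f$ and cancelling $f(c)^n$ gives $mf(x)+f(u)\ge mf(y)$. Letting $m\to\infty$ proves \eqref{eq:positive}.

The map $t\mapsto f(tx)$ is additive and nonnegative, so $f(tx)=tf(x)$. The differences $\hat x-\hat y$ form a real algebra $V$ of continuous functions containing the constants. By \eqref{eq:positive}, the formula $L(\hat x-\hat y)=f(x)-f(y)$ defines a positive linear functional on $V$ with $L(1)=1$. The product rule for $c$ says that $L((\hat c-f(c))g)=0$ for all $g\in V$.

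As $\omega\neq\gamma$, the divergence $\Ds_\alpha(\omega\|\gamma)$ is positive and nondecreasing in $\alpha$ \cite{mdsft}. Thus $\hat c$ increases strictly from $1$ to $\infty$, and there is a unique $\alpha_0\ge1$ with $\hat c(\alpha_0)=f(c)$. The function $|\hat c-f(c)|$ is bounded away from zero outside each neighbourhood of $\alpha_0$. Given $x$ and $\epsilon>0$, there is therefore a constant $C$ with
\begin{equation}
|\hat x-\hat x(\alpha_0)|\le\epsilon+C(\hat c-f(c))^2(1+\hat x)\qquad\text{on }[1,\infty).
\end{equation}
Positivity of $L$ gives $|f(x)-\hat x(\alpha_0)|\le\epsilon$. Hence $f=\Q_{\alpha_0}$.
\end{proof}

For instance, multiplicativity with respect to one of the pairs \eqref{eq:qutrit} implies multiplicativity with respect to all dichotomies. No single qubit pair has this property.

\subsection{Gibbs-preserving transformations}

For normalized dichotomies, universality can be expressed in terms of channels.

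\begin{corollary}\label{cor:thermo}
Let $x$, $y$ and $c$ be normalized, and let $c$ be universal. The following are equivalent.
\begin{enumerate}[(i)]
\item $\Ds_\alpha(\rho\|\sigma)\ge\Ds_\alpha(\rho'\|\sigma')$ for all $\alpha>1$.
\item For every $\epsilon\in(0,1)$ there are an $n$ and a quantum channel $T$ such that
\begin{equation}
T(\sigma\otimes\gamma^{\otimes n})=\sigma'\otimes\gamma^{\otimes n},\qquad T(\rho\otimes\omega^{\otimes n})\ge(1-\epsilon)\,\rho'\otimes\omega^{\otimes n}.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
Condition (i) says that $a_*(x\to y)\ge1$. By Remark~\ref{rem:equality}, condition (ii) says that $a_c(x\to y)\ge1$. These two numbers are equal.
\end{proof}

Suppose that $\sigma=\sigma'$ and $\gamma$ are Gibbs states at inverse temperature $\beta$, so that $T$ is Gibbs preserving. We can apply the corollary to the system together with a two-level battery that drops from energy $w$ to $0$. The transformation $\rho\to\rho'$ is then possible in the sense of (ii) exactly when
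\begin{equation}
w\ge\frac1\beta\sup_{\alpha>1}\left(\Ds_\alpha(\rho'\|\sigma)-\Ds_\alpha(\rho\|\sigma)\right).
\end{equation}
The right side is the asymptotic work cost per copy found in \cite[Section 5.3]{pvw}. It is thus attained on a single copy, with a catalyst made of identical systems whose state does not depend on $\rho$, $\rho'$ or the Hamiltonian of the system. For example, one can use three-level systems with incommensurate energy gaps, in any full-rank state that has coherence between each pair of levels.

\end{document}
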